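\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\T}{^{\rm T}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cV}{\mathcal V}
\newcommand{\cX}{\mathcal X}

\title{On the Uncomputability of the Rate of Convergence of the von Neumann and Frank-Wolfe Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The von Neumann algorithm is the Frank-Wolfe algorithm with exact line search for the squared norm. It converges linearly when the origin is interior to the polytope, and geometric condition measures bound its rate. We show that no computable condition measure gives the true rate, with or without away steps. For centrally symmetric rational polytopes in $\R^{13}$, no algorithm can distinguish those whose worst-case asymptotic rate, over all starting points, is at most $\epsilon$ from those where it is at least $1-\epsilon$. For polytopes generated by unit vectors in $\R^{12}$ the rate remains uncomputable, although our gap is then small.

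\medskip

For unit vectors in $\R^{14}$, the origin on the boundary, and a given starting vertex, we show that it is undecidable whether the plain algorithm converges linearly, and whether the variant with away steps ever takes one. We also prove the conjecture of Pe\~na, Rodr\'iguez and Soheili that the relative and restricted widths coincide. All statements about iterates assume exact arithmetic.
\end{abstract}

\section{Introduction}

Assume $A=\begin{bmatrix}a_1&\cdots&a_n\end{bmatrix}\in\R^{m\times n}$ and $0\in\conv(A)$. Write $\Delta_{n-1}$ for the standard simplex, $S(x)$ for the support of $x$, and $\|\cdot\|$ for the Euclidean norm. The algorithm below looks for $x\in\Delta_{n-1}$ with $Ax=0$. Its plain form is due to von Neumann~\cite{Dant92} and the away steps to Wolfe~\cite{Wolf70}. It is the Frank-Wolfe algorithm with exact line search for $\min\{\|y\|^2:y\in\conv(A)\}$.

\bigskip\noindent
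{\bf Von Neumann Algorithm (away steps optional)}
\begin{enumerate}
\item choose $x_0\in\Delta_{n-1}$ and set $y_0:=Ax_0$.
\item for $k=0,1,\dots$, as long as $y_k\ne0$\\
\hspace*{1em} choose $j$ minimizing $\ip{a_j}{y_k}$ and $\ell\in S(x_k)$ maximizing $\ip{a_\ell}{y_k}$;\\
\hspace*{1em} if away steps are allowed and $\ip{a_j+a_\ell}{y_k}\ge2\|y_k\|^2$, set $u:=x_k-e_\ell$;\\
\hspace*{1em} otherwise set $u:=e_j-x_k$;\\
\hspace*{1em} let $\theta_k\ge0$ minimize $\|y_k+\theta Au\|$ subject to $x_k+\theta u\in\Delta_{n-1}$;\\
\hspace*{1em} set $x_{k+1}:=x_k+\theta_ku$ and $y_{k+1}:=Ax_{k+1}$.
\end{enumerate}

Suppose for a moment that the columns have unit length. Epelman and Freund~\cite{EpelF00} proved that the plain algorithm satisfies $\|y_k\|^2\le(1-\rho(A)^2)^k\|y_0\|^2$, where $|\rho(A)|$ is the radius of the largest ball about the origin inside $\conv(A)$. Pe\~na, Rodr\'iguez and Soheili~\cite{PenaRS16} proved that with away steps, starting from a vertex,
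\begin{equation}\label{prs}
\|y_k\|^2\le\left(1-\frac{w(A)^2}{16}\right)^{k/2}\|y_0\|^2,
\end{equation}
where the \emph{relative width} $w(A)$ is positive even if the origin is on the boundary. Related bounds use the restricted width $\phi(A)$~\cite{PenaRS16}, the pyramidal width~\cite{LacoJ15}, the vertex-facet distance~\cite{BeckS17} and the facial distance~\cite{PenaR19,PenaW26}.

All of these bounds estimate the \emph{rate of convergence}. For the plain algorithm we define it as
\[
r(A):=\sup\ \limsup_{k\to\infty}\|y_k\|^{1/k},
\]
where the supremum is over all starting points and all ways of breaking ties, and a sequence that reaches zero is continued by zeros. For steepest descent with exact line search on a strongly convex quadratic, the analogous quantity is exactly $(\kappa-1)/(\kappa+1)$, where $\kappa$ is the condition number of the Hessian~\cite{Akai59}. For cyclic coordinate descent it is a spectral radius. It is natural to ask which condition measure of $\conv(A)$ plays this role for the von Neumann algorithm.

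We show that no computable one does. For every rational $\epsilon\in(0,1/2)$ it is impossible to distinguish algorithmically between
\[
r(A)\le\epsilon\qquad\text{and}\qquad r(A)\ge1-\epsilon,
\]
even when $m=13$ and $\conv(A)$ is a centrally symmetric rational polytope. On such polytopes the plain algorithm and its variant coincide. Consequently \emph{every} computable upper bound on the rate, including the bounds for general polytopes mentioned above, is close to one on some polytope where the rate is close to zero. These polytopes have arbitrarily many vertices, of very different lengths. For unit columns we prove the weaker statement that $r(A)$ cannot be computed to arbitrary accuracy. We also show that the zig-zagging which motivates away steps is undecidable, for unit columns and a given starting vertex. Finally, we prove that $\phi(A)=w(A)$, which is Conjecture~1 of~\cite{PenaRS16}.

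The closest earlier work known to us is that of Blondel, Bournez, Koiran, Papadimitriou and Tsitsiklis~\cite{BlonBKPT01}, who showed that stability of general piecewise affine systems is undecidable. We take from them the use of Hooper's theorem~\cite{Hoop66}, and from~\cite{Moor90,KoirCG94} the encoding of a tape by a point in the plane. Our dynamics are much more constrained: they always converge, and near the origin each step is, to first order, an orthogonal projection selected by a greedy rule. Arbitrary linear maps can be realized, up to scale, by products of orthogonal projections (see~\cite{Oikh99}). The difficulty is to make the greedy rule select such products, and to ensure that no other starting point gives slow convergence.

The joint spectral radius offers a useful contrast. It is undecidable whether it is at most one~\cite{BlonT00}, but it can be approximated to any accuracy. Hardness results for a single prescribed trajectory are known for the simplex method~\cite{DissS19,FearS15}, online gradient descent~\cite{ChatRW19} and learning in games~\cite{AndrFP23}. Our main theorem concerns all trajectories at once.

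Section~\ref{sec.rate} states the main theorem and reduces it to the existence of certain finite sets of vectors, which we call simulators. Section~\ref{sec.construct} constructs them. Section~\ref{sec.boundary} treats the origin on the boundary, and Section~\ref{sec.width} the two widths.

\section{Rate of Convergence on Symmetric Polytopes}\label{sec.rate}

Call $A$ \emph{symmetric} if it has rank $m$ and its set of columns is closed under $a\mapsto-a$. In this case the origin is interior to $\conv(A)$. Moreover $\ip{a_j+a_\ell}{y_k}\le0$ at every iteration, so no away step is taken and $r(A)$ is the rate of both algorithms.

A Turing machine is \emph{immortal} if it runs forever from some state and some infinite tape, and \emph{mortal} otherwise. Hooper~\cite{Hoop66} proved that no algorithm decides whether a given machine is immortal.

\begin{theorem}\label{thm.main}
From a Turing machine one can compute the following.
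\begin{description}
\item[(a)] Given also a rational $\epsilon\in(0,1/2)$, a symmetric matrix $A\in\Q^{13\times n}$ such that $r(A)\le\epsilon$ if the machine is mortal and $r(A)\ge1-\epsilon$ if it is immortal.
\item[(b)] A symmetric matrix $A\in\Q^{12\times n}$ with unit columns, and rationals $r_-<r_+$, such that $r(A)\le r_-$ if the machine is mortal and $r(A)\ge r_+$ if it is immortal.
\end{description}
\end{theorem}

A real function of a rational matrix is \emph{computable} if an algorithm approximates it to any requested accuracy. The condition measures in the introduction are computable in this sense.

\begin{corollary}
On symmetric rational matrices with $13$ rows, no algorithm approximates $r(A)$ within a fixed additive error smaller than $1/2$. If $\Psi(A)\ge r(A)$ is a computable bound on this class, then for every $\epsilon>0$ some $A$ has $r(A)\le\epsilon$ and $\Psi(A)\ge1-\epsilon$. On symmetric rational matrices with $12$ rows and unit columns, $r$ is not computable.
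\end{corollary}
\begin{proof}
A failure of any of these statements would decide immortality. For the second one, apply Theorem~\ref{thm.main}(a) with a rational tolerance below $\epsilon/2$.
\end{proof}

The proof of Theorem~\ref{thm.main} passes through two simpler dynamical systems. The first is the linearization of the algorithm. For $d\ne0$ let $P_dy:=y-\ip{d}{y}d/\|d\|^2$. Since $\ip{a_j}{y_k}\le0$, a step of the plain algorithm is $y_{k+1}=F_{a_j}(y_k)$, where
\begin{equation}\label{linearize}
F_a(y):=y+\frac{\ip{y}{y-a}}{\|y-a\|^2}(a-y)=P_ay+O(\|y\|^2).
\end{equation}
This step decreases $\|y_k\|^2$ by at least $\|y_k\|^4/\|y_k-a_j\|^2$, so $y_k\to0$. Given a finite set $\cD$ of nonzero vectors, call $d\in\cD$ a \emph{greedy choice} at $y$ if it maximizes $|\ip{d}{y}|$. A \emph{greedy sequence} satisfies $y_{k+1}=P_{d_k}y_k$ with $d_k$ a greedy choice at $y_k$.

The second system is piecewise affine. A \emph{table} consists of an integer $q\ge2$, a nonempty finite set $\cR\subset(2\mathbb Z)^2$, and rational maps $\psi_p(u)=D_pu+t_p$ of $\R^2$ for $p\in\cR$, where $D_p$ is diagonal with entries in $\{1/q,1,q\}$. Put
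\[
Q_p:=\{u:\|u-p\|_\infty\le\tfrac12\},\quad Q_p':=\{u:\|u-p\|_\infty\le\tfrac13\},\quad \Omega:=\bigcup_{p\in\cR}\psi_p(Q_p).
\]
A \emph{run} is a finite or infinite sequence of points $u_k\in Q_{p_k}$ with $u_{k+1}=\psi_{p_k}(u_k)$.

\begin{lemma}\label{lem.table}
From a Turing machine one can compute a table with the following properties. If the machine is mortal, the runs have bounded length. If it is immortal, there is an infinite run with $u_k\in Q'_{p_k}$ for all $k$.
\end{lemma}

We now connect the two systems. Identify $\R^3$ with the span $V$ of the first three coordinate vectors of $\R^m$. For $\delta\ge0$ put
\[
\iota(u):=(1,\delta u)\in V,\qquad L_p:=\begin{bmatrix}1&0\\ \delta t_p&D_p\end{bmatrix},\qquad\text{so that}\quad L_p\,\iota(u)=\iota(\psi_p(u)).
\]
Let $0<r_-<r_+<1$. A finite spanning set $\cD\subset\Q^m\setminus\{0\}$ is an \emph{$(r_-,r_+)$-simulator} of the table if there are rationals $\delta,\mu>0$ and positive integers $T_0,T,\nu$ with the following properties.
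\begin{description}
\item[(S1)] Every greedy sequence satisfies $\|y_{T_0}\|\le r_-^{T_0}\|y_0\|$, or reaches within $T$ steps a multiple (possibly zero) of $\iota(u)$ for some $u\in\Omega$.
\item[(S2)] Every greedy sequence from $\iota(u)$ with $u\in\Omega$ reaches within $T$ steps either the origin or $\mu\,\iota(\psi_p(u))$, where $u\in Q_p$.
\item[(S3)] For each $p\in\cR$ there is a word $d_1,\dots,d_\nu$ in $\cD$ that gives the unique greedy choices in the first $\nu$ steps from $\iota(u)$, for all $u\in Q'_p$. The product $M_p:=P_{d_\nu}\cdots P_{d_1}$ has range $V$ and equals $\mu L_p$ on $V$. Furthermore $\|L_p^{-1}\|\le2q$ and $r_+^\nu\le\mu\le1/(4q)$.
\end{description}

\begin{lemma}\label{lem.transfer}
Assume $\cD$ is an $(r_-,r_+)$-simulator of the table in Lemma~\ref{lem.table}, and $A$ has columns $\pm d$, $d\in\cD$. Then $r(A)\le r_-$ if the machine is mortal, and $r(A)\ge r_+$ if it is immortal.
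\end{lemma}

\begin{proposition}\label{prop.exist}
Every table has
\begin{description}
\item[(a)] an $(\epsilon,1-\epsilon)$-simulator in $\Q^{13}$, for each $\epsilon\in(0,1/2)$;
\item[(b)] an $(r_-,r_+)$-simulator consisting of unit vectors in $\Q^{12}$, for some rationals $r_-<r_+$.
\end{description}
\end{proposition}

\noindent{\bf Proof of Theorem~\ref{thm.main}:}
For given rational data $\cD,\delta,\mu,T_0,T,\nu,r_-,r_+$, properties (S1)--(S3) are first-order sentences over the reals. They are therefore decidable~\cite{Tars51}. Enumerate the candidates until a simulator of the required kind appears, as it must by Proposition~\ref{prop.exist}, and apply Lemma~\ref{lem.transfer}. \qed

\bigskip\noindent{\bf Proof of Lemma~\ref{lem.table}:}
View a configuration as a state $i\in\mathbb N$ and two infinite stacks $\omega^1,\omega^2$ over the alphabet $\Sigma=\{0,2,\dots,2h\}$. A rule reads the state and the top symbols $\alpha_1,\alpha_2$. It changes the state and replaces each top symbol by a word of length at most two. We may assume that there is at least one rule, since we can add an unreachable state with a rule that leads to a halt.

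Let $q:=8(h+1)$ and $\operatorname{val}(\omega):=\sum_{j\ge0}\omega_jq^{-j}$. Encode the configuration by $(2qi+\operatorname{val}(\omega^1),\operatorname{val}(\omega^2))$. Give the rule the point $p:=(2qi+\alpha_1,\alpha_2)$, and let $\psi_p$ be the affine map that carries codes to codes. On a stack whose top symbol $\alpha$ is replaced by $\chi$, it acts by
\[
v\mapsto v':=\operatorname{val}(\chi)+q^{1-|\chi|}(v-\alpha).
\]
A code to which the rule applies is within $1/4$ of $p$ in each coordinate. This proves the claim for immortal machines.

Conversely, decode $v\in\R$ by $\omega(v):=\alpha\,\omega(q(v-\alpha))$ if $|v-\alpha|\le1/2$ for some $\alpha\in\Sigma$, and by $\omega(v):=000\cdots$ otherwise. Suppose $|v-\alpha|\le1/2$ and $\omega(v)=\alpha\omega'$. Checking the cases $|\chi|=0,1,2$ gives $\omega(v')=\chi\omega'$ and $|v'|\le q/2$. The last bound shows that if $\psi_p(u)$ lies in some $Q_{p'}$, then $p'$ belongs to the new state of the rule. Hence every run decodes to a computation of the same length. By compactness of the set of configurations, a machine with arbitrarily long computations is immortal. \qed

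\bigskip\noindent{\bf Proof of Lemma~\ref{lem.transfer}:}
Assume the machine is mortal. By (S2), a greedy sequence that meets a multiple of $\iota(u)$ with $u\in\Omega$ vanishes a bounded number of steps later. Applying (S1) to consecutive blocks of $T_0$ steps, we get a constant $T_1$ such that every greedy sequence satisfies
\begin{equation}\label{greedy.bound}
\|y_K\|\le r_-^{K-T_1}\|y_0\|\qquad\text{for all }K\ge T_1.
\end{equation}
Now let $y_k$ be nonzero iterates of the algorithm and fix $K\ge T_1$. By \eqref{linearize} and $y_k\to0$, every limit point of $(y_k,\dots,y_{k+K})/\|y_k\|$ is a greedy sequence. Thus $\limsup_k\|y_{k+K}\|/\|y_k\|\le r_-^{K-T_1}$, and so $r(A)\le r_-^{1-T_1/K}$. Let $K\to\infty$.

Assume the machine is immortal, and let $u_k\in Q'_{p_k}$ be an infinite run. By (S3), \eqref{linearize} and compactness, there is $\xi>0$ with the following property. If $0<\lambda\le\xi$, $u\in Q'_p$ and $\|y/\lambda-\iota(u)\|\le\xi$, then the next $\nu$ iterations from $y$ follow the word of $p$, with signs that depend only on $p$. They map $y$ to $M_py+\Phi_p(y)$, where $\Phi_p$ is smooth near the origin and $\Phi_p(y)=O(\|y\|^2)$.

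We absorb the errors $\Phi_p$ into the starting point by the Lyapunov-Perron method. Write $M_k:=M_{p_k}$ and let $H_k$ be the inverse of $M_k$ on $V$. Then $\|H_k\|\le2q/\mu\le1/(2\mu^2)$. Let $X$ be the Banach space of sequences with norm $\sup_{k\ge0}\mu^{-2k}\|f_k\|$. With $f_{-1}:=0$, the formula
\[
(\mathcal Gf)_k:=f_{k-1}-\sum_{j\ge k}H_kH_{k+1}\cdots H_jM_jf_{j-1}
\]
defines a bounded operator on $X$, and $h=\mathcal Gf$ satisfies $h_{k+1}=M_kh_k+f_k$. For small $t>0$ consider
\[
h\mapsto\mathcal G\Big(\Phi_{p_k}\big(t\mu^k\iota(u_k)+h_k\big)\Big)_{k\ge0}
\]
on the ball of radius $t^{3/2}$ in $X$. Its values have norm $O(t^2)$ and its Lipschitz constant is $O(t)$, so it has a fixed point $h$. For small $t$, the algorithm started at $t\,\iota(u_0)+h_0\in\conv(A)$ therefore has $y_{k\nu}=t\mu^k\iota(u_k)+h_k$ for all $k$. Hence $r(A)\ge\mu^{1/\nu}\ge r_+$. \qed

\begin{remark}
The residuals of coordinate descent for least squares, with the Gauss-Southwell rule and exact minimization, form a greedy sequence. So do the residuals of matching pursuit (for unit vectors) and the errors of the Kaczmarz method with the maximal residual rule. By \eqref{greedy.bound} and (S3), Theorem~\ref{thm.main} also holds for the worst-case rate of greedy sequences.
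\end{remark}

\section{Construction of Simulators}\label{sec.construct}

This section proves Proposition~\ref{prop.exist}. Fix a table and work in $\R^{12}$. We store $u$ in a three-dimensional subspace and update it by three orthogonal projections. The projection $\Pi_W$ onto a subspace $W$ is the product of the $P_b$ over an orthonormal basis of $W^\perp$. We tilt these bases so that the greedy rule goes through them in order.

\medskip\noindent{\bf Subspaces.}
Let $E_1:=[e_1\;e_2\;e_3]$ and $E_2:=[e_4\;e_5\;e_6]$. For small rational $s\ge0$ with $\sigma:=\sqrt{1-s^2}$ rational, put
\[
J_0:=E_1,\qquad J_1:=sE_1+\sigma E_2,\qquad J_p:=sE_1L_p+\frac s\sigma E_2(I-sL_p)+Z_p\quad(p\in\cR).
\]
Here $Z_p$ is supported on the last six coordinates and satisfies
\begin{equation}\label{gram}
Z_p\T Z_p=\Gamma_p:=I-s^2L_p\T L_p-\frac{s^2}{\sigma^2}(I-sL_p)\T(I-sL_p).
\end{equation}
For now take $Z_p:=\bar Z_p\Gamma_p^{1/2}$, where the fixed matrices $\bar Z_p$ have orthonormal columns and pairwise non-parallel first columns.

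We call the indices $0$, $1$ and $p\in\cR$ \emph{nodes}. Each $J_i$ has orthonormal columns. Let $V_i$ be its range and $c_i$ its first column. Since $J_1\T J_0=J_p\T J_1=sI$ and $J_0\T J_p=sL_p$, we have
\begin{equation}\label{frames}
\Pi_{V_1}J_0=sJ_1,\qquad\Pi_{V_p}J_1=sJ_p,\qquad\Pi_{V_0}J_p=sJ_0L_p.
\end{equation}
We will have $\mu=s^3$, and we always take $s^3\le1/(4q)$. Until Lemma~\ref{lem.test} we set $\delta=0$.

\medskip\noindent{\bf Lists.}
A \emph{list} belongs to a node and has a \emph{target} subspace. It is an ordered orthonormal basis of the orthogonal complement of its target. A \emph{guard list} has target $\{0\}$. We use the following lists.
\begin{itemize}
\item At node $0$: a list with target $V_1$ and, in part (a) only, finitely many guard lists.
\item At node $1$: for each $p\in\cR$, a list with target $V_p$ and four guard lists. We label these by the \emph{sites} $p$ and $p\pm(\frac45,0)$, $p\pm(0,\frac45)$, respectively.
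\item At node $p$: a list with target $V_0$.
\end{itemize}

First choose \emph{limit lists} $\bar b_1,\bar b_2,\dots$ for $s=0$, where $\bar b_1$ is the vector $c$ of the node. At node $1$ require $\bar b_2\perp V_1$. At node $0$, in part (a), require that the convex hull of the second vectors of the guard lists contain a neighborhood of the origin in $c_0^\perp$. Every $\bar b_t$ with $t\ge2$ can still be moved continuously. We may therefore assume that no two limit vectors are parallel, apart from the common first vector of the lists at one node.

For $s>0$ put $\eta:=s^{1/9}$ and $\gamma:=\sqrt{1-\eta^2}$. For each list choose an orthonormal basis $\tilde b_1,\tilde b_2,\dots$ of the complement of its target that tends to the limit list as $s\to0$. Take $\tilde b_1$ to be the direction of the projection of $c$ onto that complement, and take $\tilde b_2\perp V_1$ at node $1$. By \eqref{frames}, the projection has squared length $1-s^2=\gamma^2\sum_{t=1}^9\eta^{2(t-1)}$, or $1$ for a guard list. Successive rotations in positions $(1,2),(2,3),\dots$ thus give a list $b_1,b_2,\dots$ with
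\[
\ip{b_t}{c}=\gamma\eta^{t-1}\quad\text{for all $t$, except that }\ip{b_{12}}{c}=\eta^{11}\text{ in a guard list.}
\]
The rotation angles are asymptotic to $\eta$. Hence, as $s\to0$,
\begin{equation}\label{first}
b_t\to\bar b_t\qquad\text{and}\qquad b_1=\gamma c-\eta\bar b_2+o(\eta).
\end{equation}
At node $1$ we have $b_1\in\operatorname{span}\{\tilde b_1,\tilde b_2\}$, and $\tilde b_1$ is $c_1$ or $(c_1-sc_p)/\sigma$. Therefore
\begin{equation}\label{tie}
J_1\T b_1=(\gamma,0,0).
\end{equation}

Define the \emph{nominal directions} $v_t$ of a list by $P_{b_{t-1}}\cdots P_{b_1}c=\eta^{t-1}v_t$. They are unit vectors with $\ip{v_t}{b_t}=\gamma$, except that $v_{12}=b_{12}$ in a guard list. In particular $v_t\to\bar b_t$. Say that a vector $a$ \emph{loses} at $v_t$ if $|\ip{a}{v_t}|<\ip{b_t}{v_t}$.

Let $\cB$ be the set of all list vectors. For small $s$, every vector of $\cB$ other than $b_t$ loses at $v_t$ when $t\ge2$. At the vector of a node, the first vectors of its lists tie and all others lose. Let $\cN$ be a finite, possibly empty, set of vectors that lose at all nominal directions. By continuity there are arbitrarily narrow closed circular double cones $U_i$ about the $c_i$, with the origin removed, such that $\Pi_{V_1}U_0\subseteq\operatorname{int}U_1$ and the following holds.
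\begin{description}
\item[(L)] A greedy sequence for $\cB\cup\cN$ that starts in $U_i$ begins with the first vector of a list at node $i$. Its choices are then unique and follow that list to its end, so it arrives at the projection of its starting point onto the target. On $U_i$, the inner products with the first vectors at node $i$ have the sign of the inner product with $c_i$.
\end{description}
Property (L) follows from strict inequalities on compact sets. It survives small perturbations of $\cN$, of the targets and of the lists.

\begin{lemma}\label{lem.test}
Fix a small $s>0$. For small rational $\delta>0$ there are rational matrices $J_p$ satisfying \eqref{frames}, and rational lists, that tend to those above as $\delta\to0$ and have the following property. For any $\cN$ and cones as in {\rm (L)}, and all sufficiently small $\delta$, a greedy sequence from $J_1(1,\delta u)\in U_1$ either reaches the origin in $12$ steps, or has $u\in Q_p$ for some $p$ and reaches $s^2\iota(\psi_p(u))$ in $18$ steps. If $u\in Q'_p$, it follows the list with site $p$ and then the list at node $p$, and all of its choices are unique.
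\end{lemma}
\begin{proof}
We use two standard facts, both proved by composing reflections. Rational orthogonal matrices are dense in the orthogonal group, and a rational orthonormal system extends to a rational orthonormal basis. We also use the Hasse-Minkowski theorem, in the form that a positive definite rational quadratic form in at least four variables represents every positive rational~\cite[Chapter IV]{Serr73}.

Diagonalize $\Gamma_p$ by a rational congruence and choose three orthogonal vectors of prescribed squared lengths, successively in rational subspaces of dimensions $6$, $5$ and $4$. This gives a rational solution of \eqref{gram}. The real solutions form one orbit of the orthogonal group of $\R^6$, so the rational ones are dense. Choose $Z_p$ rational and within $\delta$ of $\bar Z_p\Gamma_p^{1/2}$.

Consider the list at node $1$ with site $z$. Its target meets $V_1$ only in the origin, and $b_1$ is not in the sum of these two subspaces. In view of \eqref{tie}, we can move $b_1$ slightly to a unit vector that is orthogonal to the new target and satisfies
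\[
J_1\T b_1=\big(\gamma-\tfrac12\delta^2\|z\|^2,\ \delta z\big).
\]
Complete the list by Gram-Schmidt orthogonalization. Then
\[
\ip{b_1}{J_1(1,\delta u)}=\gamma+\tfrac12\delta^2\big(\|u\|^2-\|u-z\|^2\big),
\]
so the greedy rule selects a site nearest to $u$. The site $p$ is at least as near as its four guards exactly when $\|u-p\|_\infty\le2/5$. It is the unique nearest site when $u\in Q'_p$.

Now replace all lists by rational ones with the same targets. If the approximation is close enough, the first of these regions is a quadrilateral inside $Q_p$, and the statement about $Q'_p$ remains true. For small $\delta$ we have $J_p(1,\delta u)\in U_p$ for all $u\in Q_p$. The lemma now follows from (L) and \eqref{frames}.
\end{proof}

For small $\delta$ we also have $\iota(\Omega)\subseteq U_0$ and $\|L_p^{-1}\|\le2q$. It remains to control the sequences that start outside the cones.

\bigskip\noindent{\bf Proof of Proposition~\ref{prop.exist}(a):}
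We add vectors that make every step fast, and then one slow vector that can be selected only near $c_0$.

Let $\cN$ be a finite set of rational unit vectors, none parallel to a limit vector, such that every line makes an angle of sine less than $\epsilon^2/2$ with one of them. For small $s$ they lose at all nominal directions.

Let $g_0,g_1,\dots$ be the first vectors of the lists at node $0$, where $g_0$ belongs to the list with target $V_1$. Let $n_0,n_1,\dots$ be the second vectors of the corresponding limit lists. Fix $\lambda>0$ such that $-\lambda n_0$ is interior to $\conv\{n_i\}$ in $c_0^\perp$. Using the basis $\tilde b_t$ of the list with target $V_1$, put
\[
\bar a:=\frac\gamma\sigma\,\tilde b_1+\lambda\eta\,\tilde b_2=\gamma c_0+\lambda\eta\,n_0+o(\eta).
\]
Then $\bar a\perp V_1$ and $\ip{\bar a}{c_0}=\ip{g_i}{c_0}=\gamma$. By \eqref{first}, we can fix $s$ so small that:
\begin{itemize}
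\item $\bar a$ is interior to $\conv\{g_i\}$ in the hyperplane $\ip{\cdot}{c_0}=\gamma$, and is not parallel to $c_0$;
\item $\ip{\bar a-g_i}{\bar a}=\lambda\eta^2(\lambda+\ip{n_i}{n_0})+o(\eta^2)$ is largest only for $i=0$, where it is positive;
\item $\bar a$ loses at all nominal directions other than $c_0$.
\end{itemize}
Choose the cones so that $\bar a$ is strictly beaten at every step in (L), except for the first step from $U_0$. Choose them also so that $U_0$ contains no vector parallel or orthogonal to $\bar a$.

Put $a_*:=(1+\kappa)\bar a$ and
\[
C:=\{y\ne0:|\ip{a_*}{y}|\ge|\ip{g_i}{y}|\text{ for all }i\}.
\]
For $\kappa=0$, membership in $C$ forces all $\ip{g_i}{y}$ to be equal, so $y$ is a multiple of $c_0$. By compactness, $C\subseteq\operatorname{int}U_0$ for small $\kappa>0$.

Let $\beta_i:=\ip{a_*-g_i}{a_*}$ and $t_*:=\kappa\gamma/\beta_0$. We have
\[
\ip{a_*-g_i}{c_0-ta_*}=\kappa\gamma-t\beta_i.
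\]
Fix $\kappa>0$ so small that $\beta_0>\max\{0,\beta_1,\beta_2,\dots\}$, that $c_0-ta_*\in\operatorname{int}U_0$ for $0\le t\le2t_*$, and that $a_*$ is still beaten wherever $\bar a$ was required to be. At $c_0-ta_*$, the unique greedy choice in $\cB\cup\cN\cup\{a_*\}$ is then $a_*$ if $0\le t<t_*$, and $g_0$ if $t_*<t\le2t_*$.

Now add a thirteenth coordinate. For rationals $G\gg\tau\gg1$ put
\[
d_*:=(a_*,\tau),\qquad d_0:=(0,G),\qquad\cD:=\big((\cB\cup\cN)\times\{0\}\big)\cup\{d_*,d_0\}.
\]
Observe that
\[
P_{d_0}P_{d_*}(y,0)=(Wy,0),\qquad\text{where}\quad Wy:=y-\frac{\ip{a_*}{y}}{\|a_*\|^2+\tau^2}\,a_*,
\]
and that $\Pi_{V_1}W=\Pi_{V_1}$. We have $W^jc_0=c_0-t_ja_*$, where $t_j$ increases to $\ip{a_*}{c_0}/\|a_*\|^2>2t_*$ with increments $O(\tau^{-2})$. Let $N$ be the first index with $t_N\ge t_*$. Then $N\to\infty$ as $\tau\to\infty$, and $t_N=t_*$ only for isolated values of $\tau$. Fix $\tau$ so large that
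\[
WC\subseteq\operatorname{int}U_0,\qquad t_*<t_N<2t_*,\qquad(1-\epsilon)^{2N+27}\le s^3.
\]

If $d_*$ is a greedy choice at $(y,z)\ne0$, then comparison with $d_0$ gives $|z|\le\|a_*\|\|y\|/(G-\tau)$. As $G\to\infty$, the unit vectors at which $d_*$ is greedy therefore approach $C\times\{0\}$. There the step $P_{d_*}$ leaves a last coordinate bounded away from zero. Fix $G$ so large that the following holds.
\begin{description}
\item[(P)] After $d_*$ is chosen at a nonzero point, the unique greedy choice is $d_0$, and these two steps end in $\operatorname{int}U_0\times\{0\}$.
\end{description}
All of these conclusions survive small perturbations of the lists, and of $a_*$ within $V_1^\perp$. So we may take $a_*$ rational, and take the lists of Lemma~\ref{lem.test} with $\delta$ small.

Consider a greedy sequence from $(y,0)$ with $y\in U_0$. By (P), it applies $W$ some number of times, stays in $U_0\times\{0\}$, and then starts a list at node $0$. That number is uniformly bounded. Indeed, $W$ multiplies the ratio $|\ip{a_*}{y}|/\|P_{a_*}y\|$ by a fixed factor less than one, and on $U_0$ this ratio is bounded away from $0$ and $\infty$. By (L), the sequence then reaches the origin or $(\Pi_{V_1}y,0)$, and from the latter point it continues as in Lemma~\ref{lem.test}. This proves (S2) with $\mu=s^3$. Together with (P), it also shows that the second alternative of (S1) holds whenever $d_*$ is used in one of the first two steps.

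Suppose $d_*$ is not used in the first two steps. A step in $\cB\cup\cN$ multiplies the norm of the first twelve coordinates by at most $\epsilon^2/2$. Such a step is greedy only if that norm is at least $G|z|$, where $z$ is the last coordinate. A step $d_0$ sets $z$ to zero. Hence $\|y_2\|\le\epsilon^2\|y_0\|$, which proves (S1) with $T_0=2$.

Finally, let $u\in Q'_p$. As $\iota(u)$ is close to $c_0$, the unique greedy choices are $N$ pairs $d_*,d_0$, followed by the lists with targets $V_1$, $V_p$ and $V_0$. This word has length $\nu=2N+27$. By \eqref{frames} and $\Pi_{V_1}W=\Pi_{V_1}$, its product has range $V$ and equals $s^3L_p$ on $V$. This proves (S3). \qed

\bigskip\noindent{\bf Proof of Proposition~\ref{prop.exist}(b):}
There is now no slow vector, and there are no guard lists at node $0$. Instead we make the nominal directions the points farthest from $\cD$.

Let $\angle$ denote the angle between lines and put $\alpha:=\arcsin\eta$. Fix $s$ so small that $\alpha<1/10$ and distinct nominal directions are more than $4\alpha$ apart. Let $\cV$ be the set of nominal directions other than the last ones of the guard lists, and let $\cX:=\{P_{v'}v:v,v'\in\cV,\ v\ne v'\}$. For $\zeta>0$ put
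\[
Y:=\{y:\|y\|=1,\ \angle(y,\cV)\ge\alpha,\ \angle(y,\cX)\ge\zeta\}.
\]
We claim that for small $\zeta$,
\begin{equation}\label{holes}
\angle(y,Y)\le\alpha\quad\text{for all }y\ne0,\text{ with equality only if }\angle(y,\cV)=0.
\end{equation}
Since $\cX$ is finite, as $\zeta\to0$ the set $Y$ becomes dense in $\{\angle(\cdot,\cV)\ge\alpha\}$ and in each sphere $\{\angle(\cdot,v)=\alpha\}$, $v\in\cV$. This settles the cases $\angle(y,\cV)\ge\alpha/2$ and $\angle(y,\cV)=0$. If $0<\angle(y,v)<\alpha/2$, choose a point of $Y$ on the sphere about $v$ whose direction from $v$ is within $\pi/4$ of that of $y$. By the spherical law of cosines, its angle with $y$ is less than $\alpha$. Fix $\zeta$ so that \eqref{holes} holds.

Take cones $U_i$ as in (L) for $\cB$ alone. Choose $\xi>0$ with the following two properties.
\begin{description}
\item[(i)] If $y$ and $P_ay$ are both within angle $\xi$ of $\cV$, and $\|P_ay\|\le\|y\|/2$, then $\angle(a,\cX)<\zeta/2$.
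\item[(ii)] A greedy sequence for $\cB$ that starts within angle $\xi$ of $\cV$ reaches, in at most $27$ steps, either $\operatorname{int}U_0$ or a point at an angle greater than $\xi$ from $\cV$.
\end{description}
Property (i) holds for small $\xi$ because $a$ is parallel to $P_{y'}y$, where $y':=P_ay$. Property (ii) holds for small $\xi$ by continuity, because from $\cV$ itself the sequence reaches the direction $c_0$ or the last nominal direction of a guard list. It also survives small perturbations of $\cB$.

By \eqref{holes} and compactness, there is $\xi'>0$ such that $\angle(y,Y)\le\alpha-\xi'$ whenever $\angle(y,\cV)\ge\xi$. Choose $0<\kappa<\min\{\alpha,\zeta/2\}$ and rationals $r_-<r_+<\eta$ such that
\[
\sin^{54}(\alpha+\kappa)\,\sin(\alpha-\xi'+\kappa)\le r_-^{55}.
\]
Let $\cN$ be a finite set of rational unit vectors within angle $\kappa$ of $Y$, such that every point of $Y$ is within angle $\kappa$ of $\cN$. We can choose these vectors at angles greater than $\alpha$ from $\cV$ and not parallel to any list vector. Then they lose at all nominal directions.

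Put $\cD:=\cB\cup\cN$, with the lists of Lemma~\ref{lem.test}. Take $\delta$ so small that the lemma applies both to the cones above and to a narrower system of cones for $\cB\cup\cN$. The latter gives (S2) and (S3) with $\nu=27$ and $\mu=s^3=\eta^{27}$.

To prove (S1), note that a greedy step from $y$ multiplies the norm by at most $\sin(\angle(y,Y)+\kappa)$. If one of $y_0,\dots,y_{54}$ is zero or at an angle greater than $\xi$ from $\cV$, then $\|y_{55}\|\le r_-^{55}\|y_0\|$. Otherwise, (i) shows that the first $54$ steps use no vector of $\cN$, so they form a greedy sequence for $\cB$. By (ii) this sequence enters $U_0$ within $27$ steps. By (L) and Lemma~\ref{lem.test}, within $27$ further steps it reaches a multiple of $\iota(u)$ with $u\in\Omega$. \qed

\begin{remark}
We do not know whether a gap as wide as that in Theorem~\ref{thm.main}(a) is possible for unit columns, even if the dimension is allowed to grow.
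\end{remark}

\section{Von Neumann Algorithm with the Origin on the Boundary}\label{sec.boundary}

We now turn to the setting of \eqref{prs}, with unit columns and a starting vertex. Fix a universal two-stack machine that starts from finite stacks, never empties them, and on each input either runs forever or applies a distinguished \emph{halting rule}.

\begin{theorem}\label{thm.boundary}
There is a fixed matrix with $14$ rows to which, for each input of this machine, one can computably append two columns with the following properties. The resulting matrix $A$ has rational unit columns and $0\in\partial\conv(A)$. If the algorithms start from its last column, then:
\begin{description}
\item[(a)] If the machine does not halt, the plain algorithm converges linearly and the variant never takes an away step.
\item[(b)] If the machine halts, the plain algorithm does not satisfy $\|y_k\|=O(k^{-1/2-\epsilon})$ for any $\epsilon>0$, and the variant takes an away step.
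\end{description}
\end{theorem}
\begin{proof}
Encode the machine by a table as in the proof of Lemma~\ref{lem.table}, padding the stacks with zeros. Let $\cD\subset\Q^{12}$ be the simulator built for Proposition~\ref{prop.exist}(b). Let $b$ be the first vector of the list whose site is the halting rule. It occurs in the word of that rule and in no other word.

The fixed columns are $(\pm d,0,0)$ for $d\in\cD\setminus\{b\}$, and the two \emph{marked} columns $(\pm\sqrt{1-\beta^2}\,b,\beta,0)$. Here $\beta>0$ and $\sqrt{1-\beta^2}$ are rational, and $\beta$ is so small that the unique choices in (S3) are unaffected. No column will have a negative thirteenth coordinate, so $0\in\partial\conv(A)$.

Let $\bar u_0,\bar u_1,\dots$ be the codes of the successive configurations, and let $h$ bound the initial stack heights. The appended columns are $(tv,0,\pm\sqrt{1-t^2})$. Here $t>0$ is small with $t$ and $\sqrt{1-t^2}$ rational, and $v$ is a rational unit vector in the direction $\iota(u_0)$ for some $u_0$ near $\bar u_0$. The first iteration is not an away step, and it moves to the midpoint $y_1=(tv,0,0)$ of these two columns. Until a marked column is chosen, the last two coordinates remain zero. During that time the appended columns have inner product at most $t\|y_k\|$ in absolute value with $y_k$, so they are not chosen.

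Write the iterate after $k$ complete words as $\lambda_k(\iota(u_k)+f_k)$, with $f_k\perp V$. As long as $u_k\in Q'_{p_k}$, induction using (S3) and \eqref{linearize} gives
\[
0<\lambda_k\le t(2\mu)^k,\qquad\|f_k\|\le Ct(2\mu)^k,\qquad\|u_{k+1}-\psi_{p_k}(u_k)\|_\infty\le C't(2\mu)^k,
\]
where $C$ and $C'$ do not depend on the input. From time $j$ to any later time, an error in a coordinate is amplified by at most $q$ to the power of the corresponding stack height at time $j$. That height is at most $h+j$. Since $2q\mu\le1/2$,
\[
\|u_k-\bar u_k\|_\infty\le q^h\|u_0-\bar u_0\|_\infty+2C'tq^{h+1}.
\]
We can compute $u_0$ and $t$ that make this at most $1/12$. Since $\|\bar u_k-p_k\|_\infty\le1/4$, the induction continues until a marked column is chosen. Up to that point $a_j$ maximizes $|\ip{a_i}{y_k}|$ over all columns, so no away step is taken. This proves (a).

If the machine halts, a marked column is chosen and the thirteenth coordinate becomes positive. We finish with an argument in the spirit of Canon and Cullum~\cite{CanoC68}. Each later step of the plain algorithm leaves at least the fraction $1-\theta_k>0$ of that coordinate. Since $y_k\to0$, we get $\sum_k\theta_k=\infty$. On the other hand, $\|a_j-y_k\|\ge1$ gives $\theta_k^2\le\|y_k\|^2-\|y_{k+1}\|^2$. Hence $\sum_{k\le i<2k}\theta_i\le\sqrt k\,\|y_k\|$, and $\|y_k\|=O(k^{-1/2-\epsilon})$ would make $\sum_k\theta_k$ finite. By \eqref{prs} the variant converges linearly, so it must take an away step.
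\end{proof}

\section{The relative and restricted widths}\label{sec.width}

Assume $A\ne0$ and $0\in\conv(A)$. For $x\ge0$ with $Ax\ne0$ put $\hat y:=Ax/\|Ax\|$. The widths $w(A)$ and $\phi(A)$ of~\cite{PenaRS16} are the minima over such $x$ of
\begin{align*}
w(A,x)&:=\max_{\ell\in S(x)}\ip{\hat y}{a_\ell}-\min_j\ip{\hat y}{a_j},\\
\phi(A,x)&:=\max\{\lambda:Au-Av=\lambda\hat y\ \text{ for some }u,v\in\Delta_{n-1}\text{ with }S(u)\subseteq S(x)\}.
\end{align*}
Clearly $\phi(A)\le w(A)$. Equality was conjectured in~\cite{PenaRS16}.

\begin{theorem}
If $A\ne0$ and $0\in\conv(A)$, then $\phi(A)=w(A)$.
\end{theorem}
\begin{proof}
Fix $x\ge0$ with $Ax\ne0$. By linear programming duality, as in~\cite[Proposition 1]{PenaR19}, there is $z$ with $\ip{z}{\hat y}=1$ and $\phi(A,x)=t-t'$, where $t:=\max_{\ell\in S(x)}\ip{z}{a_\ell}$ and $t':=\min_j\ip{z}{a_j}$. Let $z'$ be the point of minimum norm in the polyhedron
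\[
\big\{y:\ip{y}{a_i}\ge\min\{\ip{z}{a_i},t\},\ i=1,\dots,n\big\},
\]
which contains $z$. The constraints with $i\in S(x)$ give $\ip{z'}{\hat y}\ge\ip{z}{\hat y}=1$, so $\|z'\|\ge1$. The optimality conditions give $z'=Ax'$ with $x'\ge0$, where the constraints indexed by $S(x')$ are tight. Thus $\ip{z'}{a_\ell}\le t$ for $\ell\in S(x')$, while $\ip{z'}{a_j}\ge t'$ for all $j$. Therefore
\[
w(A)\le w(A,x')\le\frac{t-t'}{\|z'\|}\le\phi(A,x).\qedhere
\]
\end{proof}

\end{document}
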